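# THE PRIMAL RATE OF CONVERGENCE OF THE PROX-DUAL ALGORITHM FOR GENERALIZED FRACTIONAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of the prox-dual regularization algorithm of El Haffari and Roubi yields a primal point together with the new multipliers. We ask how accurate the $N$-th primal point is, for convex programs that satisfy Slater's condition and have at most $m$ ratios with denominators in $[\delta,\Delta]$. We assume exact subproblems, a fixed regularization parameter and a normalized starting point. The worst-case constraint violation and objective excess are then both of order
$$\min\Big\{N^{-\frac{\Delta+\delta}{2\Delta}},\ m^{\frac{\Delta-\delta}{2(\Delta+\delta)}}N^{-1}\Big\},$$
with constants depending only on $\delta/\Delta$. This order is attained by generalized linear fractional programs whose size grows with $N$. Thus the spread of the denominators determines an exponent of convergence, which takes every value in $(1/2,1]$. In contrast, a computable best iterate has error $O(1/N)$ uniformly in $m$, and on each fixed program the last iterate has error $o(1/N)$.

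*2020 Mathematics Subject Classification.* Primary: 90C32, 49M29; Secondary: 90C25, 90C60.

*Key words and phrases.* Generalized fractional programs, Dinkelbach-type algorithms, proximal point algorithm, primal recovery, last iterate.

## 1. Introduction

We consider the generalized fractional program
$$(P)\qquad \lambda_*=\min\{F(x)\mid x\in S,\ h(x)\le 0\},\qquad F(x)=\max_{1\le i\le m}\frac{f_i(x)}{g_i(x)},$$
where $S$ is a compact convex subset of a Euclidean space and $h=(h_1,\dots,h_r)^\top$. All functions are continuous, and
$$0<\delta\le g_i(x)\le\Delta\qquad\text{for all }x\in S,\ 1\le i\le m.$$
We write $\gamma=\delta/\Delta$.

Crouzeix, Ferland and Schaible [5] extended Dinkelbach's method [6] to such problems, and Barros, Frenk, Schaible and Zhang [1] gave a dual version for the convex case. Gugat [12] added a proximal term to the primal subproblems. El Haffari and Roubi [8] added one to the dual subproblems, which gives the *prox-dual algorithm*. Related dual schemes are studied in [9] and [2].

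The convergence results of [8] concern the dual problem. The multipliers converge to a dual solution and the dual values converge to $\lambda_*$, linearly under a growth condition when the regularization parameter is small. However, each subproblem is solved through a convex program in $x$ ([8], Propositions 2 and 3), so iteration $N$ also delivers a point $x_N\in S$. *How close is $x_N$ to being feasible and optimal for $(P)$?* We know of no earlier treatment of this question.

Two known rates serve for comparison. If $\delta=\Delta$, the algorithm is the proximal point algorithm for a concave dual function, that is, the method of multipliers [15]. Its last residual has order $1/N$, with the exact constant due to Gu and Yang [11]. For a general maximal monotone operator, the last proximal residual has order $N^{-1/2}$ ([4], [10]). Neither result applies when $\delta<\Delta$, because the function being regularized then changes at each iteration.

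We show that fractional programs fill the interval between these two rates. Suppose that $(P)$ satisfies the convexity and Slater assumptions of [8], that the subproblems are solved exactly, and that the starting point is normalized as in (5) below. Then the worst-case constraint violation and objective excess at $x_N$ are both of order
$$\Theta(N,m)=\min\Big\{N^{-\frac{1+\gamma}{2}},\ m^{\frac{1-\gamma}{2(1+\gamma)}}N^{-1}\Big\}.\tag{1}$$
The upper and lower bounds (Corollary 1 and Theorem 5.4) agree for every $N$ and $m$, up to factors depending only on $\gamma$. No growth condition is used. For example, if the denominators vary by a factor of two, the best rate valid for all $m$ is $N^{-3/4}$. Whenever $\gamma<1$, the dimension-free rate $1/N$ of the method of multipliers is lost.

Two general techniques come from earlier work. We use past iterates as comparison points, as in the last-iterate analyses of subgradient methods ([16], [19]). We also build worst-case problems by prescribing a trajectory and interpolating the data, as in performance estimation ([7], [18]). Last iterates that are slower than averaged ones are known for saddle point problems [13] and nonsmooth minimization [14].

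## 2. Preliminaries

As in [1] and [8], the functions $h_j$ are convex and one of the following holds:

**(C1)** each $f_i$ is convex on $S$ and nonnegative on the feasible set, and each $g_i$ is concave on $S$;

**(C2)** each $f_i$ is convex on $S$ and each $g_i$ is affine.

We also assume Slater's condition:

**(C3)** some $x\in\operatorname{ri}S$ satisfies $h(x)\le0$, with $h_j(x)<0$ whenever $h_j$ is not affine.

Let $\Sigma$ be the unit simplex of $\mathbb R^m$ and let $\Gamma=\Sigma\times\mathbb R^r_+$. For $w=(y,z)\in\Gamma$ put
$$L(x,\lambda,w)=y^\top\big(f(x)-\lambda g(x)\big)+z^\top h(x),\qquad G(\lambda,w)=\min_{x\in S}L(x,\lambda,w),$$
$$d(w)=\min_{x\in S}\frac{y^\top f(x)+z^\top h(x)}{y^\top g(x)}.$$
The function $d$ is continuous. Under our assumptions, the dual problem
$$(Q)\qquad \max_{w\in\Gamma}d(w)$$
has a solution and its value is $\lambda_*$ ([1]; see [8], Section 2).

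All norms are Euclidean. We denote the coordinate vectors by $e_i$, a vector of ones by $\mathbf 1$, and the componentwise positive part of $u$ by $u_+$.

The following is Algorithm 3.1 of [8] with zero tolerances, written so that the primal point appears.

**Algorithm 2.1.** Fix $\alpha>0$.

1. Choose $w_0\in\Gamma$ and set $d_0=d(w_0)$, $k=0$. Under (C1) we require $d_0\ge0$.
2. Find a saddle point $(x_k,w_{k+1})$ of
$$\min_{x\in S}\ \max_{w\in\Gamma}\ \big\{L(x,d_k,w)-\alpha\|w-w_k\|^2\big\}.$$
3. Set $d_{k+1}=d(w_{k+1})$, increase $k$ by one and return to 2.

Proposition 1 below shows that $d_k$ is nondecreasing, so the function in Step 2 is always convex in $x$. It is strongly concave in $w$. A saddle point therefore exists by Sion's theorem [17], and $w_{k+1}$ is unique. The possible points $x_k$ are the $x$-components of the solutions of problem (11) in [8]. Our results hold for every choice among them.

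Write $w_k=(y_k,z_k)$ and
$$p_k=w_{k+1}-w_k,\qquad v_k=G(d_k,w_{k+1})=L(x_k,d_k,w_{k+1}).$$
The optimality condition for $w_{k+1}$ is
$$L(x_k,d_k,w)\le v_k+2\alpha\langle p_k,w-w_{k+1}\rangle\qquad\forall w\in\Gamma,\tag{2}$$
and maximization in $z$ gives
$$z_{k+1}=\Big(z_k+\frac{h(x_k)}{2\alpha}\Big)_+.\tag{3}$$

Fix a solution $w_*$ of $(Q)$. We measure the initial error by
$$E=\alpha\|w_0-w_*\|^2+\Delta(\lambda_*-d_0).\tag{4}$$
The starting point is called *normalized* if
$$E\le\alpha\qquad\text{and}\qquad\|z_0\|\le2.\tag{5}$$
This condition fixes the scale for the worst-case comparison. Theorem 4.3 does not need it.

**Remark 1.** Replacing $(f,g,h,\alpha)$ by $(f/2\alpha,\ g/\Delta,\ h/2\alpha,\ 1/2)$ leaves $x_k$ and $w_k$ unchanged. It divides $v_k$ and $E$ by $2\alpha$, and multiplies $F$, $d_k$ and $\lambda_*$ by $\Delta/2\alpha$. In all lemmas and all proofs we therefore take
$$2\alpha=1,\qquad\Delta=1,\qquad\delta=\gamma.$$
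The proposition, theorems and corollaries are stated in the original scale.

## 3. The primal points of the regularized problem

Put $b_k(w)=y^\top g(x_k)$, which lies in $[\gamma,1]$ in the scale of Remark 1. Since $L(x_k,d(w),w)\ge0$, inequality (2) gives
$$b_k(w)\big(d(w)-d_k\big)\le v_k+\langle p_k,w-w_{k+1}\rangle\qquad\forall w\in\Gamma.\tag{6}$$
We first show that the computable number $v_k$ controls the primal error.

**Proposition 1.** *For all $k\ge0$:*

1. $2\alpha\|p_k\|^2\le v_k\le\Delta(d_{k+1}-d_k)$;
2. $\|h(x_k)_+\|\le\sqrt{2\alpha v_k}$;
3. $\delta\big(F(x_k)-\lambda_*\big)\le v_k+\sqrt{2\alpha v_k\,(2+\|z_{k+1}\|^2)}$.

*Proof.* 1. Taking $w=w_k$ in (6) gives $\|p_k\|^2\le v_k$. If $x'$ attains the minimum defining $d(w_{k+1})$, then
$$0\le v_k\le L(x',d_k,w_{k+1})=(d_{k+1}-d_k)\,y_{k+1}^\top g(x').$$
Hence $d_{k+1}\ge d_k$ and $v_k\le d_{k+1}-d_k$.

2. By (3), $h(x_k)\le z_{k+1}-z_k$. Thus $\|h(x_k)_+\|\le\|p_k\|\le\sqrt{v_k}$.

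3. Take $w=(e_i,0)$ in (2). Since $\|e_i-y_{k+1}\|^2\le2$,
$$f_i(x_k)-d_kg_i(x_k)\le v_k+\|p_k\|\sqrt{2+\|z_{k+1}\|^2}.$$
Divide by $g_i(x_k)\ge\gamma$ and use $d_k\le\lambda_*$. $\square$

## 4. Rate of convergence of Algorithm 2.1

We need two lemmas. The first is a version, for exact subproblems, of the estimate used in [8] to bound the multipliers.

**Lemma 4.1.** *For $0\le j\le N$ and $w\in\Gamma$,*
$$\sum_{k=j}^N b_k(w)\big(d(w)-d_k\big)\le d_{N+1}-d_j+\tfrac12\|w-w_j\|^2-\tfrac12\|w-w_{N+1}\|^2.\tag{7}$$
*Moreover, $E_k=\frac12\|w_k-w_*\|^2+\lambda_*-d_k$ is nonincreasing, and $\sum_{k\ge0}(\lambda_*-d_k)\le E/\gamma$.*

*Proof.* We have
$$2\langle p_k,w-w_{k+1}\rangle=\|w-w_k\|^2-\|w-w_{k+1}\|^2-\|p_k\|^2.$$
Insert this and $v_k\le d_{k+1}-d_k$ into (6), and sum over $k$ to obtain (7). With $w=w_*$ and $j=N=k$, inequality (7) gives $E_{k+1}+\gamma(\lambda_*-d_k)\le E_k$. The other assertions follow because $E_0=E$. $\square$

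Now fix $N$ and count the iterations backwards. For $1\le n\le N+1$ put
$$u_n=d_{N+1}-d_{N+1-n},\qquad U_n=u_1+\dots+u_n,\qquad t_n=b_{N+1-n}(w_{N+1}).$$
The sequence $u_n$ is nondecreasing, $v_N\le u_1$, and $U_{N+1}\le E/\gamma$ by Lemma 4.1.

**Lemma 4.2.** *Let $1\le n\le N+1$ and $j=N+1-n$. Then*
$$\sum_{i=1}^n t_iu_i\le 2u_n+\sum_{i=1}^n b_{N+1-i}(w_j)\,(u_n-u_i),\tag{8}$$
$$U_n\le\frac E\gamma\Big(\frac{n+2}{N+3}\Big)^{1+\gamma},\tag{9}$$
$$\|w_{N+1}-w_j\|^2\le\frac{32E}{\gamma}\Big(\frac n{N+1}\Big)^{1+\gamma}.\tag{10}$$

*Proof.* Apply (7) once with $w=w_{N+1}$ and once with $w=w_j$. We get
$$\sum_{i=1}^n t_iu_i-u_n\le\tfrac12\|w_{N+1}-w_j\|^2\le u_n+\sum_{i=1}^n b_{N+1-i}(w_j)(u_n-u_i),\tag{11}$$
which proves (8).

Since $t_i\ge\gamma$ and $b_k\le1$, inequality (8) implies $(1+\gamma)U_n\le(n+2)u_n$. For $n\ge2$, Bernoulli's inequality then gives
$$U_{n-1}=U_n-u_n\le\Big(1-\frac{1+\gamma}{n+2}\Big)U_n\le\Big(\frac{n+1}{n+2}\Big)^{1+\gamma}U_n.$$
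So $U_n/(n+2)^{1+\gamma}$ is nondecreasing in $n$, and (9) follows.

The right side of (11) is at most $nu_n$. If $2n\le N+1$, then
$$nu_n\le U_{2n}\le\frac E\gamma\Big(\frac{4n}{N+1}\Big)^{1+\gamma},$$
and (10) holds. If $2n>N+1$, then (10) follows from $\|w_{N+1}-w_j\|^2\le8E$, which is a consequence of $E_k\le E$. $\square$

**Theorem 4.3.** *Under the assumptions of Section 2, Algorithm 2.1 satisfies, for every $N\ge0$,*
$$v_N\le\frac E\gamma\Big(\frac3{N+3}\Big)^{1+\gamma},\tag{12}$$
$$v_N\le\frac{450\,E}{\gamma^4(N+1)^2}\Big(1+\frac{64\,mE}{\gamma^5\alpha}\Big)^{\frac{1-\gamma}{1+\gamma}},\tag{13}$$
$$\min_{0\le k\le N}v_k\le\frac{2E}{\gamma(N+1)(N+2)}.\tag{14}$$

*Proof.* Inequality (12) follows from (9) with $n=1$. Inequality (14) follows from
$$\sum_{k=0}^N(k+1)v_k\le\sum_{k=0}^N(k+1)(d_{k+1}-d_k)=U_{N+1}\le E/\gamma.$$

To prove (13), we use the fact that the weights on the two sides of (8) are nearly equal when $n$ is small. Put
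$$\kappa=1+128\gamma^{-5}mE,\qquad T=\kappa^{1/(1+\gamma)}.$$
If $T>N+1$, then (12) gives $v_N\le9ET^{1-\gamma}/(\gamma(N+1)^2)$, which suffices. Otherwise let $q=\lfloor(N+1)/T\rfloor$, so that $q\ge1$ and $T\le(N+1)/q\le2T$.

Let $i\le n\le q$ and $j=N+1-n$. Since $\|g(x)\|\le\sqrt m$ on $S$, inequality (10) gives
$$|b_{N+1-i}(w_j)-t_i|\le\Big(\frac{32mE}{\gamma\kappa}\Big)^{1/2}\Big(\frac nq\Big)^{\frac{1+\gamma}2}\le\frac{\gamma^2}2\sqrt{\frac nq}.$$
Thus $b_{N+1-i}(w_j)\le(1+\omega_n)t_i$, where $\omega_n=\frac\gamma2\sqrt{n/q}$. Define
$$V_n=\sum_{i=1}^n t_iu_i,\qquad\tau_n=2+\sum_{i=1}^n t_i,\qquad\theta_n=\frac{2+\omega_n}{1+\omega_n}.$$
By (8),
$$V_n\le2u_n+(1+\omega_n)\big((\tau_n-2)u_n-V_n\big),$$
and hence $u_n\ge\theta_nV_n/\tau_n$. Since $\theta_n\ge1$, we obtain for $2\le n\le q$
$$V_{n-1}\le\Big(1-\theta_n\frac{t_n}{\tau_n}\Big)V_n\le\Big(\frac{\tau_{n-1}}{\tau_n}\Big)^{\theta_n}V_n.$$
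Now $2-\theta_n\le\omega_n$ and $\tau_n/\tau_{n-1}\le1+1/(\gamma n)$. Therefore
$$\frac{V_{n-1}}{\tau_{n-1}^2}\le\frac{V_n}{\tau_n^2}\exp\Big(\frac{\omega_n}{\gamma n}\Big),\qquad\text{where}\qquad\sum_{n=1}^q\frac{\omega_n}{\gamma n}=\frac1{2\sqrt q}\sum_{n=1}^q\frac1{\sqrt n}\le1.$$
We have $\tau_1\le3$, $\tau_q\ge\gamma q$ and $V_q\le U_q$. Using (9), we find
$$\gamma v_N\le V_1\le\frac{9e}{\gamma^2q^2}\cdot\frac{9E}\gamma\Big(\frac q{N+1}\Big)^{1+\gamma}\le\frac{162\,e\,E}{\gamma^3(N+1)^2}\,T^{1-\gamma}.$$
This proves (13). $\square$

**Corollary 1.** *There is a constant $C$, depending only on $\gamma$, with the following property. If $(P)$ has at most $m$ ratios, the assumptions of Section 2 hold and the starting point is normalized, then for every $N\ge1$*
$$\max\big\{\|h(x_N)_+\|,\ \Delta(F(x_N)-\lambda_*)\big\}\le C\alpha\,\Theta(N,m).$$
*If $k$ minimizes $v_k$ over $0\le k\le N$, the same two errors at $x_k$ are at most $C\alpha/N$.*

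*Proof.* By (5) and Lemma 4.1, $\|w_k-w_*\|\le1$, and so $\|z_k\|\le4$ for all $k$. By (12) and (13), $v_N$ is at most a constant times $\Theta(N,m)^2$. Since $\Theta\le1$, Proposition 1 gives the first assertion. The second follows in the same way from (14). $\square$

**Corollary 2.** *For each fixed program and starting point satisfying the assumptions of Section 2, both $\|h(x_N)_+\|$ and $(F(x_N)-\lambda_*)_+$ are $o(1/N)$.*

*Proof.* By Lemma 4.1, $\{w_k\}$ is bounded and $d_k\to\lambda_*$. Any cluster point of $\{w_k\}$ therefore solves $(Q)$. Take one as $w_*$. The nonincreasing sequence $E_k$ then tends to zero. Applying (13) to the run that starts at $w_{\lfloor N/2\rfloor}$ gives $v_N=o(N^{-2})$. Proposition 1 completes the proof. $\square$

**Remark 2.** The stopping test used in [8] is $v_k-\alpha\|p_k\|^2\le\epsilon$. By (14), it is met at some $k\le\sqrt{2E/(\gamma\epsilon)}$.

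## 5. Worst-case examples

We now show that the first bound of Corollary 1 is attained. We construct the multipliers $y$, then the multipliers $z$, and finally a program on which the algorithm follows this trajectory. The iterations are indexed backwards, from $K+1$ down to $s$, where $K=s+N$. The integer $s$ will be chosen according to the number of ratios allowed.

The first lemma provides a slowly varying family of probability vectors with prescribed means.

**Lemma 5.1.** *There is an absolute constant $A\ge1$ with the following property. Let $1\le s<K$ be integers, let $M\ge K/s$, and put*
$$R_n=n+As^{1/7}n^{6/7}.$$
*Then there exist an integer $m_0\le AM$, a positive vector $\xi\in\mathbb R^{m_0}$, and vectors $Y_s,\dots,Y_{K+1}$ in the unit simplex of $\mathbb R^{m_0}$ such that:*

1. *$\xi^\top Y_n=n$, and $\xi_j\le R_n$ whenever $(Y_n)_j>0$;*
2. *$\|Y_K-Y_{K+1}\|^2\le A\,(K/s)^{4/7}/(MK^2)$;*
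3. *$\|Y_n-2Y_{n+1}+Y_{n+2}\|^2\le A\,(n/s)^{6/7}/(Mn^4)$ for $s\le n<K$.*

*Proof.* In this proof $C$ denotes absolute constants. Take the knots $q_i=s(i/3)^7$ for $i\ge1$. Their gaps $\rho_i=q_{i+1}-q_i$ increase and satisfy $\rho_i\ge7q_i/i$. Let $B_i$ be the quadratic B-spline with knots $q_i,\dots,q_{i+3}$.

We use the following standard facts [3]. The function $B_i$ is nonnegative, of class $C^1$ and supported on $[q_i,q_{i+3}]$. It satisfies $|B_i'|\le2/\rho_i$ and, away from the knots, $|B_i''|\le2/\rho_i^2$. For $t\ge q_3=s$,
$$\sum_iB_i(t)=1,\qquad\sum_i\bar q_iB_i(t)=t,\qquad\text{where }\bar q_i=\frac{q_{i+1}+q_{i+2}}2.$$

If $t\in[q_i,q_{i+3}]$, then $q_i\le t\le q_{4i}=4^7q_i$, so
$$\tfrac34(t/s)^{1/7}\le i\le3(t/s)^{1/7}.$$
For such $t$ it follows that
$$\frac1{\rho_i}\le\frac{Ci}t,\qquad\bar q_i\le t\Big(1+\frac2i\Big)^7\le t+Cs^{1/7}t^{6/7}.$$

For each $i\le3((K+1)/s)^{1/7}$, take a block of $M_i=\lceil M/i^2\rceil$ coordinates. The total number of coordinates is $m_0\le CM$. On block $i$, give each coordinate of $\xi$ the value $\bar q_i$, and each coordinate of $Y(t)$ the value $B_i(t)/M_i$. Then $Y_n=Y(n)$ satisfies assertion 1.

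At most three splines are nonzero between consecutive knots. Hence, for almost every $t\in[s,K+1]$,
$$\|Y'(t)\|^2=\sum_i\frac{B_i'(t)^2}{M_i}\le\frac{C(t/s)^{4/7}}{Mt^2},\qquad\|Y''(t)\|^2=\sum_i\frac{B_i''(t)^2}{M_i}\le\frac{C(t/s)^{6/7}}{Mt^4}.$$
Both bounds decrease in $t$. Integrating once and twice gives assertions 2 and 3. $\square$

From now on, $c$ and $C$ denote positive constants that depend only on $\gamma$. Suppose that $\gamma<1$, let $N,s\ge1$, and put $K=s+N$. Define
$$\beta_n=\gamma+(1-\gamma)\frac n{R_n}\qquad(s\le n\le K+1).$$
Both $R_n$ and $\beta_n$ increase with $n$, and $\gamma<\beta_n<1$. The squared step lengths of our trajectory will be the numbers $a_n$ defined by
$$a_K=\frac\gamma{16K^2},\qquad a_{n-1}=a_n\Big(1+\frac{1-\gamma/\beta_n}{n}\Big)\quad(s<n\le K).\tag{15}$$
The numbers $R_n$, $\beta_n$ and $a_n$ do not depend on $M$.

**Lemma 5.2.** *One can choose $M$ in Lemma 5.1 so that $m_0\le C(K/s)^{1+\gamma}$, and find $Z_s,\dots,Z_{K+1}\in\mathbb R^{N+1}_+$, with the following properties. Put $W_n=(Y_n,Z_n)$ and $P_n=W_n-W_{n+1}$. Then:*

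1. *$\langle P_n,P_l\rangle=a_{\max\{n,l\}}$ for $s\le n,l\le K$;*
2. *$\sum_{n=s}^K\|P_n\|\le\sqrt\gamma/2$, and $\|Z_n\|\le2$ for all $n$;*
3. *$Z_s-Z_{s+1}=\sigma(e_1-e_2)$ with $\sigma\ge cK^{-1}(K/s)^{(1-\gamma)/2}$;*
4. *$\sigma\le(Z_s)_1\le1/2$ and $(Z_s)_2\ge1$.*

*Proof.* We have $(1-\gamma)n/R_n\le1-\gamma/\beta_n\le1-\gamma$. Consequently,
$$1-\frac\gamma{\beta_n}\ge\max\Big\{\frac{1-\gamma}{1+A},\ 1-\gamma-A\Big(\frac sn\Big)^{1/7}\Big\}.\tag{16}$$
Take logarithms in (15). Using $t-t^2/2\le\log(1+t)\le t$ for $t\ge0$, and $\sum_{n>s}s^{1/7}n^{-8/7}\le7$, we obtain
$$c\,(K/n)^{1-\gamma}\le a_n/a_K\le(K/n)^{1-\gamma}\qquad(s\le n\le K).\tag{17}$$
Put $\pi_K=a_K$ and $\pi_n=a_n-a_{n+1}$ for $s\le n<K$. By (15)–(17),
$$\pi_n\ge cK^{-1-\gamma}n^{\gamma-2}\qquad(s\le n<K).$$

Let $\eta_K=Y_K-Y_{K+1}$, and let $\eta_n=Y_n-2Y_{n+1}+Y_{n+2}$ for $s\le n<K$. Lemma 5.1 gives
$$\sum_{n=s}^K\frac{\|\eta_n\|^2}{\pi_n}\le\frac CM\Big[\Big(\frac Ks\Big)^{4/7}+K^{1+\gamma}s^{-6/7}\sum_{n\ge s}n^{-8/7-\gamma}\Big]\le\frac CM\Big(\frac Ks\Big)^{1+\gamma}.$$
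Choose $M$ to be a sufficiently large constant multiple of $(K/s)^{1+\gamma}$, so that this sum is at most $1/2$. The Cauchy–Schwarz inequality then gives
$$\Big\|\sum_n\mu_n\eta_n\Big\|^2\le\frac12\sum_n\mu_n^2\pi_n\qquad\text{for all real }\mu_s,\dots,\mu_K.\tag{18}$$
The matrix $\operatorname{diag}(\pi_n)-(\langle\eta_n,\eta_l\rangle)_{n,l}$ is therefore positive definite. It is the Gram matrix of some vectors $\zeta_s,\dots,\zeta_K\in\mathbb R^{N+1}$.

The vectors $(\eta_n,\zeta_n)$ are pairwise orthogonal, with squared norms $\pi_n$. Define
$$Q_n=\sum_{i=n}^K\zeta_i,\qquad P_n=\sum_{i=n}^K(\eta_i,\zeta_i)=(Y_n-Y_{n+1},\,Q_n).$$
These vectors have the inner products in assertion 1. By (17),
$$\sum_{n=s}^K\|P_n\|\le\sqrt{a_K}\sum_{n=1}^K\sqrt{K/n}\le2K\sqrt{a_K}=\sqrt\gamma/2.$$

Taking all $\mu_n=1$ in (18) shows that $\|Q_s\|^2\ge a_s/2$. After an orthogonal transformation of the $\zeta_n$, we may assume that $Q_s=\sigma(e_1-e_2)$ with $\sigma\ge\sqrt{a_s}/2$. The required lower bound on $\sigma$ follows from (17).

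Finally, taking absolute values componentwise, set
$$Z_s=e_2+\sum_{n=s}^K|Q_n|,\qquad Z_{n+1}=Z_n-Q_n.$$
Then $Z_n\ge0$ and $W_n-W_{n+1}=P_n$. The remaining bounds follow from $\sum_n\|Q_n\|\le1/2$. $\square$

We now define the program. The dual values along the trajectory will be the numbers $\Lambda_n$ given by
$$\Lambda_s=0,\qquad\Lambda_{n+1}=\Lambda_n-\varepsilon_n,\qquad\varepsilon_n=a_n/\beta_n\qquad(s\le n\le K).$$
For $s\le n\le K+1$, define $g^n\in[\gamma,1]^{m_0}$ by
$$g^n_j=\gamma+(1-\gamma)\min\{1,\xi_j/R_n\},$$
and put $b_{nl}=Y_l^\top g^n$. The vectors $g^n$ are componentwise nonincreasing in $n$. Assertion 1 of Lemma 5.1 therefore gives
$$b_{nn}=\beta_n,\qquad b_{nl}\ge\beta_l\ \ (l\ge n),\qquad b_{nl}\le\gamma+(1-\gamma)\frac l{R_n}\le\beta_l\ \ (l\le n).\tag{19}$$

Let $S$ be the unit simplex of $\mathbb R^{N+3}$, and label its vertices $x^s,\dots,x^K,x^*,x^\circ$. Let $f,g,h$ be the linear maps with the following values.

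| Vertex | $f$ | $g$ | $h$ |
|---|---|---|---|
| $x^n$ | $\Lambda_{n+1}g^n+Y_n-Y_{n+1}-\langle P_n,W_{n+1}\rangle\mathbf 1$ | $g^n$ | $Z_n-Z_{n+1}$ |
| $x^*$ | $0$ | $\mathbf 1$ | $0$ |
| $x^\circ$ | $3\cdot\mathbf 1$ | $\gamma\mathbf 1$ | $-\mathbf 1/\sqrt{N+1}$ |

This program satisfies (C2), and its denominators lie in $[\gamma,1]$ on $S$. It satisfies (C3) because $h<0$ near $x^\circ$. For $w\in\Gamma$,
$$L(x^n,\lambda,w)=\langle P_n,w-W_{n+1}\rangle-(\lambda-\Lambda_{n+1})\,y^\top g^n.\tag{20}$$

**Lemma 5.3.** *For this program $\lambda_*=0$, and the starting point $w_0=W_{K+1}$ is normalized. Algorithm 2.1 generates $w_k=W_{K+1-k}$ for $0\le k\le N+1$. Every possible choice of $x_N$ satisfies*
$$h_1(x_N)=\sigma,\qquad F(x_N)\ge\sigma/2.$$

*Proof.* We first show that every vertex $x$ of $S$ satisfies
$$L(x,\Lambda_l,W_l)\ge0\qquad(s\le l\le K+1),\tag{21}$$
$$L(x,\Lambda_{l+1},W_l)\ge a_l\qquad(s\le l\le K).\tag{22}$$
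At $x^*$ we have $L=-\lambda$, and both inequalities hold because $\Lambda_l\le0$ and $-\Lambda_{l+1}\ge\varepsilon_l\ge a_l$. At $x^\circ$, both left sides are at least $3-\|Z_l\|\ge1$, while $a_l\le1/4$.

Consider a vertex $x^n$. For $l\le K$,
$$L(x^n,\Lambda_{l+1},W_l)-a_l=L(x^n,\Lambda_l,W_l)+\varepsilon_l(b_{nl}-\beta_l).\tag{23}$$
Suppose first that $l>n$. By (20), Lemma 5.2 and (19),
$$L(x^n,\Lambda_l,W_l)=\sum_{i=n+1}^{l-1}\varepsilon_i(b_{nl}-\beta_i)\ge0.$$
This is (21). Inequality (22) follows from (23), since $b_{nl}\ge\beta_l$.

Suppose next that $l\le n$. Then
$$L(x^n,\Lambda_{l+1},W_l)=(n-l+1)a_n-b_{nl}\sum_{i=l+1}^n\varepsilon_i.$$
The recursion (15) says that $i(a_{i-1}-a_i)=(\beta_i-\gamma)\varepsilon_i$. Hence
$$\begin{aligned}(n-l+1)a_n-a_l&=\sum_{i=l+1}^n\big[a_i-(i-l)(a_{i-1}-a_i)\big]\\&=\sum_{i=l+1}^n\varepsilon_i\Big[\gamma+(1-\gamma)\frac l{R_i}\Big]\ \ge\ b_{nl}\sum_{i=l+1}^n\varepsilon_i,\end{aligned}$$
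where the last step uses $R_i\le R_n$ and (19). This is (22). Inequality (21) follows from (23), since now $b_{nl}\le\beta_l$.

By linearity, (21) and (22) hold on all of $S$. For $l\le K$, both are equalities at $x^l$. For $l=K+1$, (21) is an equality at $x^K$. Thus $d(W_l)=\Lambda_l$ for every $l$. The point $x^*$ is feasible and $F(x^*)=0=d(W_s)$, so $\lambda_*=0$ and $W_s$ solves $(Q)$. With $w_*=W_s$, Lemma 5.2 gives
$$E\le\frac12\Big(\sum_n\|P_n\|\Big)^2+\frac1\gamma\sum_n\|P_n\|^2\le\frac18+\frac14<\frac12.$$
Also $\|Z_{K+1}\|\le2$, so the starting point is normalized.

By (22), $x^l$ minimizes $L(\cdot,\Lambda_{l+1},W_l)$ over $S$. By (20), the point $W_l=W_{l+1}+P_l$ maximizes
$$L(x^l,\Lambda_{l+1},w)-\tfrac12\|w-W_{l+1}\|^2$$
over $\Gamma$. So $(x^l,W_l)$ is a saddle point in Step 2. Since the dual component is unique, the algorithm follows the stated trajectory.

In particular, (3) gives $Z_s=(Z_{s+1}+h(x_N))_+$. Thus $h(x_N)$ agrees with $\sigma(e_1-e_2)$ at every coordinate where $Z_s$ is positive. By assertion 4 of Lemma 5.2,
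$$h_1(x_N)=\sigma,\qquad Z_s^\top h(x_N)=\sigma\big((Z_s)_1-(Z_s)_2\big)\le-\sigma/2.$$
Inequality (21) with $l=s$ now gives $Y_s^\top f(x_N)\ge\sigma/2$. Some $f_i(x_N)$ is therefore at least $\sigma/2$. Since $0<g_i(x_N)\le1$, we get $F(x_N)\ge\sigma/2$. $\square$

**Theorem 5.4.** *Let $0<\delta\le\Delta$. There is a constant $c>0$, depending only on $\gamma=\delta/\Delta$, with the following property. For every $\alpha>0$ and all integers $N,m\ge1$, there exist a generalized linear fractional program satisfying (C2) and (C3), with denominators in $[\delta,\Delta]$, and a normalized starting point, such that every run of Algorithm 2.1 satisfies*
$$\min\big\{h_1(x_N),\ \Delta(F(x_N)-\lambda_*)\big\}\ge c\,\alpha\,\Theta(N,m).$$
*The program has at most $m$ ratios, $N+3$ variables and $N+1$ constraints $h_j\le0$.*

*Proof.* Suppose first that $\gamma<1$. Write the bound of Lemma 5.2 as $m_0\le C_0(K/s)^{1+\gamma}$, and assume that $m\ge4C_0$. Put
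$$T=\min\Big\{N,\ \tfrac12(m/C_0)^{1/(1+\gamma)}\Big\}\ge1,\qquad s=\lceil N/T\rceil.$$
Then $K=s+N\le2N$ and $T/2\le K/s\le2T$. In particular, $m_0\le m$. By Lemmas 5.2 and 5.3, both errors are at least
$$\sigma/2\ge cN^{-1}T^{(1-\gamma)/2}.$$
This is the required bound, because
$$\Theta(N,m)=N^{-1}\min\{N,m^{1/(1+\gamma)}\}^{(1-\gamma)/2}.$$

It remains to treat $\gamma=1$, and $\gamma<1$ with $m<4C_0$. In both cases $\Theta(N,m)\le C/N$, and one ratio suffices. Take $s=1$, $K=N+1$, $Y_n=g^n=\beta_n=1$, and
$$a_n=\varepsilon_n=\frac\gamma{16K^2},\qquad Q_n=\sigma(e_1-e_2),\qquad\sigma=\sqrt{a_K/2}$$
for every $n$. Define $Z_n$, $\Lambda_n$ and the program by the same formulas as before. Assertions 1, 2 and 4 of Lemma 5.2 hold, and (20) shows that (21) and (22) are equalities at every vertex $x^n$. The rest of the proof of Lemma 5.3 applies unchanged. Both errors are at least $\sigma/2\ge c/N$. $\square$

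**Remark 3.** Corollary 1 and Theorem 5.4 together establish the order (1). For fixed $\gamma<1$, a number of ratios of order $N^{1+\gamma}$ is necessary and sufficient for the worst-case error to reach order $N^{-(1+\gamma)/2}$. The examples depend on $N$, as Corollary 2 shows they must. They also use the constraints $h\le0$, and we do not claim the lower bound for programs with $r=0$. The constants have not been optimized.
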